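# Learning by Forgetting: Experimentation with a Public Memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** Successive generations play a Bernoulli bandit whose prior has a joint density. All that survives between periods is a finite record, which each generation sees in full and which is rewritten by a fixed random rule. If generations do not know the date, then for every discount factor some such record supports time consistent choices with a long run payoff arbitrarily close to that of full information. If they know the date and are myopic, the supremum of long run payoffs equals that of a mediator who has perfect recall and keeps the history secret. When the date is unknown and the density is continuous and positive near a point where all arms are equal, the first long run conclusion can be obtained with honest records. These are existence results, with no bound on the size of the record or the speed of learning.

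## 1. Introduction

Those who experiment bear the cost, and much of the benefit goes to their successors. When everybody knows the whole history, a society may therefore settle on the wrong alternative (Rothschild, 1974; Brezzi and Lai, 2000). The usual remedy, short of payments, is a mediator who knows more than he tells. In this paper we ask what can be learned when nobody keeps a secret, and the only instrument is the way a common memory is rewritten.

The question comes from Li and Majumdar (2005), who model generational learning as a bandit problem with recall of one period. They find that optimal strategies are time inconsistent whenever they respond to information, and that randomly keeping the "clean slate" of the null history can raise the ex ante payoff. They end by asking how these two phenomena are linked. We show that, when the prior has a density, memory manipulation can take the place of commitment to experiments, and we determine how much can be learned in this way.

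Our model has finitely many Bernoulli arms, which may be correlated in any way as long as the prior has a density. Each generation observes a memory state, knows how it was produced, and plays an arm that is optimal for her. The next memory state depends only on the current one, her arm and her outcome. Whatever is withheld from one generation is thus lost to all later ones.

We obtain three results. First, if generations do not know the date, as in Li and Majumdar, then for every discount factor some finite memory brings the long run payoff arbitrarily close to that of full information. The same memory gives the first generation almost her optimal discounted payoff under perfect recall. Second, if generations know the date and are myopic, finite public memories achieve the same supremum of long run payoffs as mediators with unlimited private memory. With independent arms, that payoff can be approached for every discount factor. Third, if the date is unknown and the density is continuous and positive near a point where all arms are equal, the full information payoff can be approached with honest records. Each generation then leads her successor to an arm that she herself considers best.

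The main idea is that the unknown state can serve as the mediator's private memory. The remote digits of an arm's success probability hardly matter for payoffs, but they can be learned by playing the arm. Two histories that have been marked with different digits can be merged into one record, so as to make an experiment attractive, and told apart later by reading the digits again. The recording rule is designed in advance, as manipulation is in Li and Majumdar, but no choice of arm is committed to.

Hiding an experiment among recommendations that are known to be good is the idea of Kremer, Mansour and Perry (2014), Che and Hörner (2018), and Mansour, Slivkins and Syrgkanis (2020). Mansour, Slivkins, Syrgkanis and Wu (2022) and Sellke and Slivkins (2021) study which arms a mediator can explore. Immorlica, Mao, Slivkins and Wu (2020) restrict him to disclosing parts of the history. In all of these papers the mediator holds information that the agent does not see. The closest work without hidden information is Lorecchio and Monte (2023). They study public ratings of a single project with steady state beliefs, and find that the restriction bounds the spread of beliefs and lowers the welfare an altruistic designer can achieve. We show that an obstruction of this kind is present in the model of Li and Majumdar, and that it disappears under arbitrarily small perturbations that give the prior a density. We also borrow rarely left memory states from Hellman and Cover (1970), Cover and Hellman (1970) and Wilson (2014). Using the fine detail of an atomless variable as an independent label is familiar from purification arguments (Aumann et al., 1983).

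Section 2 sets out the model. Section 3 treats generations who do not know the date, and section 4 those who do. Section 5 takes up honest records, and section 6 lists open questions. Proofs are in the appendix.

## 2. A Bandit Problem with a Public Memory

There are $N\ge2$ arms and periods $t=1,2,\ldots$. Arm $i$ pays 1 with probability $\theta_i$ and 0 otherwise, independently across periods given $\theta$. The vector $\theta\in[0,1]^N$ is drawn once from a prior $\eta$. Except in Proposition 3.2, we assume that $\eta$ has a density with respect to Lebesgue measure.

We write $f\eta$ for the belief proportional to $f(\theta)\eta(d\theta)$. An arm is *best* under a belief if it has the highest expected payoff. The *top* arm is the one with the highest $\theta_i$, which is almost surely unique.

A *memory* consists of a finite set of memory states, an initial state, and a recording rule. The rule gives the probability $\gamma(m'|m,i,y)$ of moving from $m$ to $m'$ after arm $i$ has paid $y$. A *strategy* $\beta$ assigns an arm, or a lottery over arms, to each memory state. Our constructions use pure strategies.

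Let $x_t^\theta(m)$ be the probability of memory state $m$ in period $t$. A generation who knows the date has the *dated belief* $x_t^\theta(m)\eta$. One who does not has the *consistent belief* used by Li and Majumdar, following Piccione and Rubinstein (1997). It is the limit as $\tau\to0$ of the beliefs
$$\Big(\sum_t(1-\tau)^tx_t^\theta(m)\Big)\eta .$$
If the long run frequency $\pi^\theta(m)$ of $m$ is positive with positive prior probability, this limit is $\pi^\theta(m)\eta$, by dominated convergence. If $x_t^\theta(m)$ is a function of $t$ times a function of $\theta$, the two kinds of belief agree.

Each generation discounts the payoffs of her successors by $\delta\in[0,1)$. Let $V^\theta(m)$ be the discounted average payoff of $\beta$ starting from $m$. We call $\beta$ *time consistent* if, at every memory state $m$ that is reached, with its belief $\mu$, it uses only arms $i$ that maximize
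$$E_\mu\Big[(1-\delta)\theta_i+\delta\sum_{y,m'}\Pr[y|\theta_i]\,\gamma(m'|m,i,y)\,V^\theta(m')\Big].$$
This is the multiself notion of Piccione and Rubinstein. It differs from the test of Li and Majumdar, in which the decision maker starts again from the null history with $\mu$ as his prior. Our generations cannot reset the record.

The *long run payoff* is the limit of the average expected payoff over the first $T$ periods. With full information it would be
$$W^*=E\max_i\theta_i .$$
Let $U^*$ be the highest discounted average payoff available in period 1 with perfect recall.

## 3. Time Consistent Learning

PROPOSITION 3.1. *Suppose that the prior has a density and that beliefs are consistent beliefs. For every $\delta\in[0,1)$ and $\varepsilon>0$, there are a finite memory and a time consistent strategy with long run payoff at least $W^*-\varepsilon$ and discounted average payoff at least $U^*-\varepsilon$.*

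The substance is in the long run bound. The discounted bound is added by recording everything for a fixed number of periods and then erasing it.

To see the difficulty, describe a record by its probability $f(\theta)$. Merging two records adds their probabilities. Playing arm $i$ splits $f$ into $\theta_if$ and $(1-\theta_i)f$, but a myopic generation agrees to this only if $i$ is best under $f\eta$. Suppose that it is not, and that $c$ is a record under which $i$ is uniquely best. A mediator would recommend $i$ after $c$ and, with small probability, after $f$, while remembering which case he is in. A public memory can merge $f$ with a large multiple of $c$, but then it no longer has $f$.

Now let $b$ be a rapidly oscillating nonnegative function of some $\theta_j$ that vanishes on many short intervals. Multiplying a record by $b$ barely changes the expected payoff of any arm. We can therefore use $bc$ in place of $c$. After any number of experiments the merged record has the form $P+bJ$, where $P$ is the record a mediator would have had. Let $a$ be another oscillating function of $\theta_j$, with $ab=0$. Playing arm $j$ many times and recording selectively multiplies the record approximately by $a$, which leaves $aP$. Doing this for two functions $a$ that sum to one recovers $P$.

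Such an attempt succeeds only with small probability. When it fails, the memory returns to the clean slate and tries again. Finally, the memory is updated only rarely, so that one generation has little effect on her successors. Her prescribed choice is then optimal whatever she expects them to do.

Some assumption like a density is needed. Consider the model of Li and Majumdar. A safe arm pays 0. A risky arm pays $1$ or $-1$, with probability of success $q>\frac12$ in state $h$ and $1-q$ in state $l$. Let $p$ be the prior probability of $h$.

PROPOSITION 3.2. *In that model, let $\delta=0$ and $p\ge1-q$. With either kind of belief, every time consistent strategy on a finite memory has a long run payoff at least $(2q-1)(1-p)(1-q)/q$ below that of full information.*

The reason is the bound on beliefs behind the result of Lorecchio and Monte: playing the safe arm cannot push a belief any lower than the last experiment left it. By Proposition 3.1, the loss can be made arbitrarily small once the means of both arms are perturbed by independent uniform noise, however slight.

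## 4. Forgetting and Secrecy

When generations know the date, some arms may never be tried. The natural benchmark is then a *mediator*, who privately observes the entire history and recommends an arm in each period. He is *obedient* if each recommended arm is best given the date and the recommendation. We measure his long run payoff by the upper limit of average expected payoffs.

For a set $A$ of arms, write $\theta_A=(\theta_i)_{i\in A}$. Call $A$ *closed* for $\eta$ if all best arms under $h\eta$ belong to $A$ whenever $h$ is a bounded, almost surely positive function of $\theta_A$. The set of all arms is closed, and so is the intersection of closed sets. Let $A^*$ be the smallest closed set, and put
$$W^\circ=E\max_{i\in A^*}\theta_i .$$

PROPOSITION 4.1. *Suppose that the prior has a density and that beliefs are dated.*

*(i) If $\delta=0$, the supremum of long run payoffs over finite memories and time consistent strategies equals the supremum over obedient mediators. Both equal $W^\circ$.*

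*(ii) If the arms are independent, then for every $\delta\in[0,1)$ and $\varepsilon>0$ there are a finite memory and a time consistent strategy with long run payoff at least $W^\circ-\varepsilon$ and discounted average payoff at least $U^*-\varepsilon$.*

Thus, for myopic generations, the ability to hide information adds nothing in the long run to the ability to destroy it. That a mediator cannot exceed $W^\circ$ is routine. The content of the proposition is that a public memory gets there.

With independent arms, let $z$ be the largest of the lower endpoints of their supports. Then
$$A^*=\{i:E\theta_i>z\},$$
which is the explorability condition of Sellke and Slivkins.[1] For independent Beta priors, for example, $z=0$ and $W^\circ=W^*$.

[1] The arm whose lower endpoint is $z$ belongs to this set and always has expected payoff above $z$. Arms outside the set keep their prior means, so the set is closed. Conversely, under $\prod_{j\in A}(1-\theta_j)^n\eta$ the means of the arms in $A$ tend to their lower endpoints. Hence a closed set $A$ cannot omit an arm with prior mean above $z$.

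## 5. Honest Memory Manipulation

A myopic generation has no stake in the record she leaves, but one who cares about her successor might want to alter it. The memories used above can lead a successor to an arm that her predecessor thinks inferior. Call a memory and a pure strategy *honest* if this never happens. That is, whenever $m$ is reached and $\gamma(m'|m,\beta(m),y)>0$, the arm $\beta(m')$ is best under the belief at $m$ updated by the outcome $y$. No other record would then give the successor a higher expected payoff, in the eyes of the generation who writes it.

PROPOSITION 5.1. *Suppose that the prior has a density that is continuous and positive near $(x_0,\ldots,x_0)$ for some $x_0\in(0,1)$, and that beliefs are consistent beliefs. For every $\delta\in[0,1)$ and $\varepsilon>0$, there are a finite memory and a time consistent strategy that are honest and have long run payoff at least $W^*-\varepsilon$.*

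The memory has one branch for each arm. The expected stay in branch $i$ rises steeply with $\theta_i$, except on a short interval where it is very small. A society whose arms all lie in that interval changes arms far more often than any other. A generation who is about to change arms therefore believes that she is in such a society, and the branches can be weighted so that she is exactly indifferent among all arms. These societies have little prior probability. Almost all the others spend nearly all their time on the top arm.

## 6. Open Questions

Our memories are very large and learn very slowly. We do not know whether a public memory can match the regret rate of a mediator, or how many memory states a loss of $\varepsilon$ requires. Proposition 5.1 relies on ignorance of the date, and we do not know whether honest records can approach $W^\circ$ when the date is known. Honesty also protects only the immediate successor. A patient generation who is free both to choose her arm and to rewrite the record has further deviations, which we have not studied. Finally, priors with atoms lie between Propositions 3.1 and 3.2, and it would be good to know exactly which of them permit complete learning.

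## Appendix

### A.1. Four lemmas

Fix a prior $\nu$ with a density and write $\langle f\rangle=\int f\,d\nu$. Let $C_+$ be the set of nonnegative continuous functions on $[0,1]^N$, with the supremum norm. For $\rho\ge0$, let $R_i^\rho$ be the set of $f\in C_+$ such that $\langle f\rangle>0$ and
$$\langle f(\theta_i-\theta_l)^+\rangle>(1+\rho)\langle f(\theta_l-\theta_i)^+\rangle\quad\text{for all }l\ne i .$$
This is a convex cone, open in $C_+$. The parameter $\rho$ is a margin of safety:

(M) If $f\in R_i^\rho$, and $k>0$ is a bounded function with $\sup k\le(1+\rho)\inf k$, then $i$ is uniquely best under $kf\nu$.

A *derivation* from $f_0$ is a finite sequence $f_0,\ldots,f_n$ in which some terms $f_j$ are declared *active* and assigned an arm $i(j)$, and
$$f_k=\sum_{j<k}\big[a_{jk}\theta_{i(j)}+b_{jk}(1-\theta_{i(j)})\big]f_j\qquad(k\ge1).$$
The coefficients are nonnegative. If $f_j$ is not active, $a_{jk}=b_{jk}$, so that the bracket is a constant. The derivation is *$\rho$-admissible* if every active term $f_j$ lies in $R^\rho_{i(j)}$.

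Let $F^\rho$ be the set of terms of $\rho$-admissible derivations from the constant 1. Derivations can be concatenated, so $F^\rho$ is a convex cone. It contains $\theta_if$ and $(1-\theta_i)f$ whenever it contains $f\in R_i^\rho$. Its closure has the same properties, because $R_i^\rho$ is open. Every nonzero member of $F^\rho$ is a polynomial that is positive on the open cube.

A *procedure* is a memory whose states are pairs (step, record), where the step rises by one each period until the last. A memory state is *passive* if its transition depends on neither the arm nor the outcome. At passive states we always prescribe a best arm, which has no effect on any belief. The other states are *active*.

LEMMA 1. *Let $p_1,\ldots,p_d$ be terms of a derivation from 1. For every small enough $\lambda>0$, there is a procedure that ends in its $k$-th final record with probability $\lambda p_k(\theta)$, for $k=1,\ldots,d$, and otherwise in a blank record. Each active state corresponds to an active term $f_j$, prescribes arm $i(j)$, and has probability proportional to $f_j(\theta)$.*

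PROOF. Append copies of $p_1,\ldots,p_d$ to the derivation as terms $n+1,\ldots,n+d$. Put $\lambda_0=1$. Choose $\lambda_1,\lambda_2,\ldots>0$ successively, the last $d$ of them equal to $\lambda$, so small that
$$\sum_{k>j}\frac{\lambda_k}{\lambda_j}\max(a_{jk},b_{jk})\le\frac12\quad\text{for every }j.$$
Start with record 0. At step $j=0,\ldots,n$, every record other than $j$ is retained. Record $j$ becomes $k>j$ with probability $(\lambda_k/\lambda_j)a_{jk}$ after a success and $(\lambda_k/\lambda_j)b_{jk}$ after a failure. Otherwise it becomes blank, as it also does if $f_j$ is active and an arm other than $i(j)$ is played. By induction, record $k$ has probability $\lambda_kf_k$ once all steps before $k$ are complete. *Q.E.D.*

The next lemma shows that, while one arm remains acceptable, playing it can reshape a record by any function of its success probability.

LEMMA 2. *Let $R$ be a convex cone, open in $C_+$. Let $f\in R$, and let $h\ge0$ be a continuous function of $\theta_i$ with $fh\in R$. Then $fh$ is a uniform limit of terms of derivations from $f$ that use only arm $i$ and have all their terms in $R$.*

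PROOF. Let $D$ be the set of such terms, and take $g\in R\cap\bar D$. Choose $s>0$ such that $g'e^u\in R$ whenever $g'\in C_+$, $\|g'-g\|\le s$ and $u$ is continuous with $\|u\|\le2s$. We claim that $ge^{u}\in\bar D$ for every continuous function $u$ of $\theta_i$ with $\|u\|<s$.

By approximation it suffices to show that $g'e^u\in\bar D$ when $g'\in D$, $\|g'-g\|\le s$, and $u$ is a polynomial in $\theta_i$, of degree $d$ say, with $\|u\|<s$. Take $a\in(0,1)$ with $d|\log(1-a)|\le s/2$. The polynomials
$$P_k=(1+a\theta_i)^k(1-a\theta_i)^{d-k},\qquad k=0,\ldots,d,$$
are a basis of the polynomials of degree at most $d$, and $1=2^{-d}\sum_k\binom dkP_k$. Hence $1+u/n$ is a positive combination of the $P_k$ when $n$ is large. Each factor $1\pm a\theta_i$ is a positive combination of $\theta_i$ and $1-\theta_i$. So a derivation can multiply $g'$ by $1+u/n$, and can do so $n$ times in succession. Every intermediate term is $g'(1+u/n)^v$, with $v\le n$, times at most $d$ factors $1\pm a\theta_i$. For large $n$ its ratio to $g'$ lies between $e^{-2s}$ and $e^{2s}$, so it belongs to $R$. Letting $n\to\infty$ proves the claim.

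By convexity, $g_x=f(1-x+xh)$ lies in $R$ for $x\in[0,1]$. The set of $x\in[0,1)$ with $g_x\in\bar D$ contains 0 and is closed in $[0,1)$. It is also open, by the claim, since $1-x+xh\ge1-x>0$. It is therefore all of $[0,1)$. Now let $x\to1$. *Q.E.D.*

Call arm $i$ *reachable* for $\nu$ if $F^0$ meets $R_i^0$, and in that case fix $c_i\in F^0\cap R_i^0$. The next lemma is the central step.

LEMMA 3. *Suppose that every arm is reachable. For every small enough $\rho\ge0$, the closure of $F^\rho$ contains $R_j^\rho$ for all $j$. The closure of $F^0$ is $C_+$.*

PROOF. Take $\rho$ so small that the derivations of all the $c_i$ are $\rho$-admissible and $c_i\in R_i^\rho$. We drop the superscript $\rho$. For any $g\in C_+$ and $c\in R_i$, we have $g+\alpha c\in R_i$ when $\alpha$ is large. The first active term in the derivation of a $c_i$ is a constant, and if there is none then $c_i$ is a constant. So the constant 1 lies in $R_j$ for some arm, which we call arm 1.

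Let $G_j$ be the distribution function of $\theta_j$. It is continuous, so $G_j(\theta_j)$ is uniformly distributed. If $b$ is continuous with period 1 and $\psi$ is integrable, then
$$\big\langle b(nG_j(\theta_j))\,\psi\big\rangle\to\langle\psi\rangle\int_0^1b\qquad\text{as }n\to\infty. \tag{1}$$
For trigonometric polynomials $b$ this is the Riemann–Lebesgue lemma, and the general case follows by uniform approximation. In particular, if $b\ge0$ is not zero and $f\in R_i$, then $b(nG_j(\theta_j))f\in R_i$ for all large $n$.

Fix nonzero, nonnegative continuous functions $a_1,a_2,b_1,b_2$ of period 1 such that $a_1+a_2=1$ and $a_1b_1=a_2b_2=0$.

*Claim.* If $b_1(nG_j(\theta_j))$ and $b_2(nG_j(\theta_j))$ lie in $\bar F$ for all large $n$, then $R_j\subset\bar F$.

Take $\Phi\in R_j$, and let $P$ be a Bernstein polynomial of $\Phi$, close enough to $\Phi$ that $P\in R_j$. It is a nonnegative combination of products of the factors $\theta_i$ and $1-\theta_i$. For $s\in\{1,2\}$, write $a=a_s(nG_j(\theta_j))$ and $b=b_s(nG_j(\theta_j))$. By (1), we can choose one $n$ such that, for both values of $s$:

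- $b\in\bar F$ and $aP\in R_j$;
- for every arm $i$, we have $bc_i\in R_i$, and the derivation of $c_i$ remains admissible when all its terms are multiplied by $b$.

It follows that $bc_i\in\bar F\cap R_i$ for every $i$. Consider
$$H=\{Q\in C_+:\ Q+bJ\in\bar F\text{ for some }J\in C_+\}.$$
This is a convex cone containing 1. If $Q+bJ\in\bar F$, then $Q+b(J+\alpha c_i)\in\bar F\cap R_i$ for large $\alpha$. Multiplying by $\theta_i$ or by $1-\theta_i$ shows that $\theta_iQ$ and $(1-\theta_i)Q$ belong to $H$. As this holds for every arm, $P\in H$.

Adding a large multiple of $bc_j$, we find $J$ with $P+bJ\in\bar F\cap R_j$. Since $a(P+bJ)=aP\in R_j$, Lemma 2 gives $aP\in\bar F$. Summing over $s$ gives $P\in\bar F$. As $P$ can be taken arbitrarily close to $\Phi$, the claim follows.

By (1), $b_s(nG_j(\theta_j))\in R_1$ for every $j$ and all large $n$. For $j=1$, Lemma 2 with $f=1$ shows that these functions lie in $\bar F$. The claim then gives $R_1\subset\bar F$. Hence the hypothesis of the claim holds for every $j$, which proves the first assertion.

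For the second, take $f\in C_+$ and an arm $j$ maximizing $\langle f\theta_j\rangle$. Then $f+\alpha c_j\in R_j^0$ for every $\alpha>0$, so $f\in\overline{F^0}$. *Q.E.D.*

LEMMA 4. *Let $A$ be the set of reachable arms for $\nu$, and suppose that $A$ is not closed for $\nu$. For every $\varepsilon\in(0,1)$ there is a procedure that ends in a designated record with probability $s(\theta)\ge1-\varepsilon$ and has the following properties.*

*(a) The set $A'$ of reachable arms for $s\nu$ strictly contains $A$, and $s$ is a polynomial in $\theta_{A'}$.*

*(b) Under the prior $\nu$, the prescribed arm is uniquely best at all active states but one. At that state the prescribed arm is best and lies outside $A$, and the probability of the state depends only on $\theta_A$.*

PROOF. Only arms in $A$ can be used in a 0-admissible derivation from 1. For $j\in A$, $g\in F^0$ and large $\alpha$, the function
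$$\theta_jg=\theta_j(g+\alpha c_j)-\alpha\theta_jc_j$$
is a difference of members of $F^0$. So the linear span of $F^0$ is the set of all polynomials in $\theta_A$.

We first find a nonzero $f\in F^0$ such that some arm outside $A$ is best under $f\nu$. If $A$ is empty, take $f=1$. Otherwise, since $A$ is not closed, an outside arm is best under $h\nu$ for some bounded, almost surely positive function $h$ of $\theta_A$. Let $F_A$ be the cone $F^0$ of the problem in which only the arms in $A$ exist. By Lemma 3, it is dense in the nonnegative continuous functions of $\theta_A$. Put
$$\Lambda g=(\langle g\rangle,\langle g\theta_1\rangle,\ldots,\langle g\theta_N\rangle),$$
and let $X$ be the image under $\Lambda$ of the bounded functions of $\theta_A$.

Suppose that $\Lambda h$ is not in the convex cone $\Lambda F_A$. Then some nonzero linear functional $\ell$ on $X$ is nonnegative on that cone and nonpositive at $\Lambda h$. Taking conditional expectations, we can write $\ell(\Lambda g)=\langle g\chi\rangle$ with $\chi$ a bounded function of $\theta_A$. Density of $F_A$ gives $\chi\ge0$ almost surely. Then $\langle h\chi\rangle\le0$ gives $\chi=0$, contradicting $\ell\ne0$.

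So an outside arm is best under some nonzero member of $F_A$. In a derivation of that member, let $f$ be the first nonzero term under which an outside arm is best. At each earlier active term, the assigned arm is uniquely best among all $N$ arms. Hence $f\in F^0$.

Let $I$ be the set of best arms under $f\nu$, and let $e_l=\theta_l-E_\nu[\theta_l|\theta_A]$. Then $e_l=0$ for $l\in A$. Because $\nu$ has a density, the $e_l$ with $l\notin A$ are nonzero and distinct. Choose $i\in I$ to maximize $\langle f^2e_i^2\rangle$; then $i\notin A$. For every other $l\in I$,
$$\langle f^2e_i(\theta_i-\theta_l)\rangle=\langle f^2e_i(e_i-e_l)\rangle\ge\tfrac12\langle f^2(e_i-e_l)^2\rangle>0 .$$
Approximate $fE_\nu[\theta_i|\theta_A]$ in $L^1(\nu)$ by $Q_1-Q_2$, with $Q_1,Q_2\in F^0$. If the approximation is good enough, $\psi=\theta_if-Q_1+Q_2$ satisfies
$$\langle f\psi(\theta_i-\theta_l)\rangle>0\quad\text{for all }l\in I\setminus\{i\}. \tag{2}$$

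Concatenate the derivations of $f$, $Q_1$ and $Q_2$, and add a copy of $f$ that is active with arm $i$. By Lemma 1, there is a procedure with final records of probabilities $\lambda\theta_if$, $\lambda Q_1$ and $\lambda Q_2$, and it satisfies (b). Add one passive step. After these three records, it writes the designated record with probabilities $1-\varepsilon/2+a$, $1-\varepsilon/2-a$ and $1-\varepsilon/2+a$ respectively. After the blank, it does so with probability $1-\varepsilon/2$. Then
$$s=1-\varepsilon/2+a\lambda\psi .$$
For small $a>0$, the derivations of $f$ and of the $c_j$, $j\in A$, remain 0-admissible for $s\nu$, and each such $j$ remains uniquely best under $c_js\nu$. By (2), $i$ is uniquely best under $fs\nu$. Thus $A'\supset A\cup\{i\}$, which gives (a). *Q.E.D.*

We record three consequences for use below.

*Iteration.* Apply Lemma 4 to $\nu$, then to $s\nu$, and so on. After at most $N$ stages we obtain a product $\bar s\ge(1-\varepsilon)^N$ of such polynomials. The set $A$ of reachable arms for $\bar s\nu$ is closed for $\bar s\nu$, and $\bar s$ depends only on $\theta_A$. Multiplying a prior by a positive continuous function of $\theta_A$ does not affect whether $A$ is closed, so $A$ is also closed for $\nu$.

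*Targets.* Suppose that $A$ is closed for $\nu$ and that its arms are reachable. No arm outside $A$ is best under a belief $h\nu$ with $h$ a bounded, almost surely positive function of $\theta_A$. As long as we form only such beliefs, we may delete the other arms and apply Lemma 3 to those in $A$, with a fixed $\rho>0$. Let $B$ be the set of arms that are top within $A$ with positive probability, and define
$$\Phi_j=e^{K\theta_j}\Big/\sum_{l\in B}e^{K\theta_l},\qquad j\in B .$$
As $K\to\infty$, $\Phi_j$ converges almost surely to the indicator that $j$ is top within $A$. Hence, for any given positive continuous function $r$ of $\theta_A$ and large $K$, we have $\Phi_j/r\in R_j^\rho$. By Lemma 3, $\Phi_j/r$ is then a uniform limit of members of $F^\rho$. The margin $\rho$ does not depend on the accuracy of this approximation.

*Slowing down.* Given a memory, retain the current state with probability $1-\zeta$, whatever the arm and outcome, and otherwise apply the original rule. Long run frequencies are unchanged. The choice of one generation now changes her continuation payoff by at most $\zeta$, and at a passive state it does not change it at all. So if beliefs are unaffected by $\zeta$, and the prescribed arm is uniquely best at each active state, the strategy is time consistent for small $\zeta$.

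### A.2. Proof of Proposition 3.1

PROOF. *Step 1: a belief from which every useful arm is reachable.* Let $B$ be the set of arms that are top with positive probability, and suppose that $1\in B$. Since $\theta_1$ is atomless, there are disjoint open intervals $J_j$, $j\in B$, such that each event $\{\theta_1\in J_j,\ j\text{ is top}\}$ has positive probability. Put
$$\varphi_j=\operatorname{dist}(\theta_1,\mathbb R\setminus J_j)\prod_{l\in B\setminus\{j\}}(\theta_j-\theta_l)^+ .$$
Arm $j$ is uniquely best under $\varphi_j\eta$. Let $r_0=\alpha\varphi_1+\sum_{j\in B}\varphi_j+a$. For large $\alpha$ and small $a>0$, arm 1 is uniquely best under $r_0\eta$, and each $j\in B$ is uniquely best under $(1_{J_j}(\theta_1)+a)r_0\eta$. So every set that is closed for $r_0\eta$ contains arm 1, and therefore contains $B$.

Apply the iteration to $r_0\eta$. We use only the resulting function $\bar s$, and do not run the procedures. Put $r=r_0\bar s$ and $\nu=r\eta$. The set $A$ of reachable arms for $\nu$ contains $B$ and is closed for $\nu$, and $r$ is a positive continuous function of $\theta_A$.

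*Step 2: the memory.* Choose the targets $\Phi_j$ so that $\sum_jE_\eta[\theta_j\Phi_j]>W^*-\varepsilon/2$. Choose $p_j\in F^\rho$ uniformly close to $\Phi_j/r$, and let $g=\sum_jp_j$. Take the procedure of Lemma 1 for the $p_j$, and let $n$ be its duration. If it ends in the blank, it starts again at once. If it ends in record $j$, that record is kept passively for a geometric time with mean $L$, and then the procedure starts again.

Given $\theta$, the expected time between starts is
$$Z=n+L\lambda g(\theta).$$
An active state with term $f$ has long run frequency proportional to $f/Z$. Its consistent belief is therefore $(f/Z)\eta$, which is the belief $(f/(rZ))\nu$. Now
$$\frac{rZ}{L\lambda}=rg+\frac{rn}{L\lambda}.$$
This is uniformly close to 1 if the $p_j$ are close enough to their targets and $L$ is then taken large. By (M) and the closedness of $A$, the prescribed arm is uniquely best at every active state.

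The long run frequency of final record $j$ is $L\lambda p_j/Z$, which is uniformly close to $\Phi_j$. The arm played there is best, so in expectation it pays at least as much as arm $j$. The long run payoff thus exceeds $W^*-\varepsilon$. Slowing down makes the strategy time consistent for the given $\delta$.

*Step 3: the first periods.* Choose $T$ with $\delta^T\le\varepsilon$. For the first $T$ periods record the entire history, and prescribe a strategy that is optimal after every history in the $T$-period discounted problem. Then move to the start of the memory of Step 2, whatever has happened. Each of the new states occurs at a single date, so its belief is the Bayesian posterior. Choices there do not affect payoffs after period $T$, so they are time consistent. Long run frequencies are unchanged, and the discounted average payoff is at least $U^*-\delta^T$. *Q.E.D.*

### A.3. Proof of Proposition 3.2

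PROOF. Take dated beliefs first. Split the event that the safe arm is played in period $t$ according to the last earlier period in which the risky arm was played, the memory state in that period, and the outcome. At that memory state the odds of $h$ were at least 1. The outcome multiplies them by at least $(1-q)/q$, and what follows does not depend on the state. If the risky arm has never been played, the odds are $p/(1-p)\ge(1-q)/q$. Hence the long run frequencies $s^h$ and $s^l$ of the safe arm satisfy
$$p\,s^h\ge\frac{1-q}{q}(1-p)s^l .$$

With consistent beliefs, use the same decomposition, but first sum over dates with weights $(1-\tau)^t$. At each of the finitely many memory states where the risky arm is played, the weighted odds are at least $1-o(1)$ as $\tau\to0$. So the same inequality holds in the limit.

The long run loss is $(2q-1)[ps^h+(1-p)(1-s^l)]$. By the inequality, this is at least $(2q-1)(1-p)(1-q)/q$. *Q.E.D.*

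### A.4. Proof of Proposition 4.1

PROOF. *Upper bound.* Suppose that an obedient mediator has recommended only arms in $A^*$ before period $t$. The probability that he recommends arm $i$ in period $t$ is then a nonnegative combination of products of the factors $\theta_j$ and $1-\theta_j$, $j\in A^*$. It is either zero or almost surely positive. In the second case, obedience and closedness give $i\in A^*$. By induction his payoff never exceeds $W^\circ$. When $\delta=0$, a mediator can run any finite memory and recommend what a time consistent strategy prescribes, and this is obedient. So the bound also applies to finite memories.

*Lower bound for $\delta=0$.* Apply the iteration to $\eta$, this time running the procedures one after another. If one of them fails to end in its designated record, move to a passive record and keep it. With probability $\bar s(\theta)\ge(1-\varepsilon)^N$ all of them succeed, and the belief is then $\nu=\bar s\eta$. The set $A$ of reachable arms for $\nu$ is closed for $\eta$, so it contains $A^*$.

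Fix $\rho>0$ and targets $\Phi_j\in R_j^\rho$ with $\sum_jE_\eta[\theta_j\Phi_j]\ge W^\circ-\varepsilon$. Choose $L$ with $e^{-L/2}\le\varepsilon$, and then $\kappa\in(0,\frac12)$ with $e^{4\kappa(L+1)}\le1+\rho$. Choose $p_j\in F^\rho$ so close to $\Phi_j$ that their sum $g$ satisfies
$$|g-1|\le\kappa,\qquad\sum_j|p_j/g-\Phi_j|\le\varepsilon .$$
Take the procedure of Lemma 1 for the $p_j$, with $\lambda\le\frac14$. Run it up to $n=\lceil L/\lambda\rceil$ times, counting the rounds, until it ends in a record other than the blank. That record is kept passively for ever, and so is the blank after round $n$.

An active state with term $f$ in round $u+1$ has belief $(1-\lambda g)^uf\nu$. The ratio of the supremum of $(1-\lambda g)^u$ to its infimum is at most
$$\Big(\frac{1-\lambda+\lambda\kappa}{1-\lambda-\lambda\kappa}\Big)^n\le(1+4\lambda\kappa)^n\le e^{4\kappa(L+1)}\le1+\rho .$$
By (M) and the closedness of $A$, the prescribed arm is uniquely best there. Together with Lemma 4(b), this shows that the strategy is time consistent for $\delta=0$.

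All $n$ rounds end in the blank with probability at most $(1-\lambda/2)^n\le\varepsilon$. So, given $\theta$, the final record is $j$ with probability at least $(1-\varepsilon)^{N+1}p_j/g$. The long run payoff is therefore at least $(1-\varepsilon)^{N+1}(W^\circ-2\varepsilon)$, for $\varepsilon$ small. This proves (i).

*Part (ii).* The whole construction is a single procedure. Slow it down. The number of steps completed by any date is independent of $\theta$ and of the sequence of records, so dated beliefs are unchanged. For small $\zeta$, the prescribed choices are then optimal at passive states and at active states with a uniquely best arm.

It remains to treat the exceptional states of Lemma 4(b) at which several arms are best. Let $m$ be such a state, with belief $\mu$ and prescribed arm $i$. The probability of $m$ depends only on the arms that were reachable at that stage, and $i$ is not one of them. As the arms are independent under $\eta$, $\theta_i$ is independent of the other coordinates under $\mu$. A failure of arm $i$ therefore strictly lowers its mean and leaves the other means unchanged. Since another arm is tied with $i$,
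$$\Delta=\sum_y\max_lE_\mu\big[\Pr[y|\theta_i]\,\theta_l\big]-E_\mu\theta_i>0 .$$

Before slowing down, insert an extra step after $m$, during which all other records are retained. If arm $i$ is played at $m$, the memory moves to a passive state that shows the outcome, and it makes the original transition from there. If another arm is played, it moves to a passive state off the path, where arm $i$ is prescribed. No other belief changes.

After slowing down, $|V^\theta(m')-\theta_{\beta(m')}|\le\zeta\delta/(1-\delta)$ at every state $m'$. So playing $i$ at $m$ gives at least as much as any other arm in the current period. It also raises the continuation payoff by at least $\zeta\big(\Delta-2\zeta\delta/(1-\delta)\big)$, which is positive for small $\zeta$. The strategy is thus time consistent. Finally, add the first $T$ periods as in Step 3 of A.2. *Q.E.D.*

### A.5. Proof of Proposition 5.1

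PROOF. *Step 1: the desired lengths of stay.* Let $J=[x_0,x_0+\alpha]$, and put $u_i=(\theta_i-x_0)/\alpha$. Let $v$ be a positive continuous function on $[0,1]$ that equals $(1-x)(1+a(x-x_0)/\alpha)$ on $J$. Define
$$H(x)=\kappa v(x)+e^{Kx}\operatorname{dist}(x,J).$$
Let $S$ be the set of probability vectors $w$ on the arms with all $w_i\ge1/(2N)$. For $w\in S$ put
$$Z_w=\sum_i\frac{w_iH(\theta_i)}{1-\theta_i},\qquad\sigma_i=\frac{w_iH(\theta_i)}{(1-\theta_i)Z_w},$$
and let $\phi_w$ be the belief $(1/Z_w)\eta$. We choose $a>0$ small, then $\alpha$ small, then $K$ large, and then $\kappa$ small, so that the following hold for all $w\in S$.

(a) If $w_i=1/(2N)$ and $w_j\ge1/N$, then $\theta_i$ has a higher mean than $\theta_j$ under $\phi_w$.

(b) Under $\phi_w$ we have $\operatorname{Cov}(g(\theta_i),\theta_i-\theta_l)>0$ for $l\ne i$, where $g(x)$ is any of $x/(1-x)$, $1+x$ and $(1+x)x/(1-x)$.

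(c) Each $\sigma_i$ is as close as we wish, in $L^1(\eta)$, to the indicator that $i$ is top.

To see that this is possible, note that $\kappa/Z_w=1/(1+a\sum_iw_iu_i)$ on $J^N$. Elsewhere $\kappa/Z_w$ tends to zero with $\kappa$, and $\kappa/((1-\theta_i)Z_w)\le2N/\min v$ everywhere. So as $\kappa\to0$, the means and covariances in (a) and (b) converge, uniformly in $w$, to those of $\eta$ restricted to $J^N$ and weighted by $1/(1+a\sum_iw_iu_i)$. This limit does not depend on $K$. As $\alpha\to0$, the law of $u$ under it converges, uniformly in $w$, to the density on the unit cube proportional to $1/(1+a\sum_iw_iu_i)$.

Under that density, exchanging $u_i$ and $u_j$ shows that $Eu_i>Eu_j$ when $w_i<w_j$. By compactness this gives (a). For small $a$ the density is nearly uniform, so $\operatorname{Cov}(u_i,u_i-u_l)$ is close to $1/12$. The covariance in (b), after $\kappa\to0$, is $\alpha^2\big(g'(x_0)\operatorname{Cov}(u_i,u_i-u_l)+o(1)\big)$, and $g'(x_0)>0$. This gives (b). For (c), the event that some $\theta_i$ lies in $J$ has small probability when $\alpha$ is small. Almost everywhere off that event, $\sigma_i$ at $\kappa=0$ converges to the indicator as $K\to\infty$, uniformly in $w$.

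*Step 2: indifference.* Consider any family of beliefs whose means depend continuously on $w\in S$ and satisfy (a). By Kakutani's theorem, some $w$ maximizes $\sum_iw_i'E_w\theta_i$ over $w'\in S$, where $E_w$ is the expectation under the belief indexed by $w$. Every arm with weight above $1/(2N)$ then has the highest mean. This includes an arm $j$ with $w_j\ge1/N$. By (a), no arm has weight $1/(2N)$, so all means are equal.

Let $S_0$ be the set of $w$ for which all means are equal under $\phi_w$. It is nonempty and compact.

*Step 3: the branches.* Let $R_i$ be the set of $f\in C_+$ such that
$$\int fk(\theta_i-\theta_l)^+d\phi_w>(1+\rho)\int fk(\theta_l-\theta_i)^+d\phi_w$$
for all $w\in S_0$, all $l\ne i$, and both $k=1$ and $k=\theta_i/(1-\theta_i)$. The functions $k/Z_w$ are uniformly bounded, so $R_i$ is a convex cone, open in $C_+$.

For small $\rho>0$, $R_i$ contains $1+\theta_i$, by (b) and the equality of means. It also contains $H(\theta_i)$. Indeed, the two beliefs concerned are $(1-\theta_i)\sigma_i\eta$ and $\theta_i\sigma_i\eta$, each arm is top with positive probability, and (c) applies.

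By Lemma 2, there is a derivation $f_0=1$, $f_1=1+\theta_i,\ldots,f_n=p_i$ that uses only arm $i$, has all terms after $f_0$ in $R_i$, and has $p_i/H(\theta_i)$ uniformly as close to 1 as we wish.

Branch $i$ has one memory state for each of these terms, and all of them prescribe arm $i$. Call state 0 its *root*. The transitions are as follows.

- From state $j<n$, move to $k>j$ with the probabilities used in Lemma 1. These sum to at most one half after each outcome.
- After a failure at the root, with probability one half draw an arm $l$ according to $w$ and move to the root of branch $l$.
- Keep state $n$ for a geometric time with mean $L/\lambda_n$, where $L$ is large and common to all branches.
- Send all remaining probability to the root of the current branch.

If a generation plays another arm, the memory state is retained. The initial state is the root of branch 1.

*Step 4: beliefs.* Fix $\theta$ in the open cube. Each period at the root of branch $i$ produces a draw with probability $(1-\theta_i)/2$, and a fraction $w_i$ of all draws lead to that root. So its long run frequency is proportional to $w_i/(1-\theta_i)$. Each such period is followed, before the next visit to a root, by an expected $\lambda_kf_k$ periods in state $k$ for $0<k<n$, and by $Lp_i$ periods in state $n$.

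The normalizing constant for the long run frequencies is thus $L\tilde Z_w$, where
$$\tilde Z_w=\sum_i\frac{w_i\,\big(p_i(\theta_i)+Q_i(\theta_i)/L\big)}{1-\theta_i},$$
and $Q_i=\sum_{k<n}\lambda_kf_k$ is computed in branch $i$. By improving the $p_i$ and then raising $L$, we make $\tilde Z_w/Z_w$ as close to 1 as we wish, uniformly in $\theta$ and $w$. The beliefs $\tilde\phi_w=(1/\tilde Z_w)\eta$ then satisfy (a) and (b). By Step 2 we can choose $w$ so that all arms have equal means under $\tilde\phi_w$.

By compactness, this $w$ approaches $S_0$ as the approximation improves. So for some $w'\in S_0$, the supremum of $\tilde Z_w/Z_{w'}$ is at most $1+\rho$ times its infimum.

The consistent belief at state $k$ of branch $i$ is $\big(f_k/(1-\theta_i)\big)\tilde\phi_w$. A failure turns it into $f_k\tilde\phi_w$, and a success into $\big(f_k\theta_i/(1-\theta_i)\big)\tilde\phi_w$. For $k\ge1$, arm $i$ is uniquely best after either outcome, because $f_k\in R_i$. At the root, arm $i$ is uniquely best after a success, by (b), and all arms are tied after a failure.

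It follows that the prescribed arm is uniquely best at every state before the outcome is seen, and is best after either outcome. The arm changes only after a failure at a root, when all arms are best. The memory is therefore honest. Slowing it down preserves beliefs and honesty, and makes the strategy time consistent. The long run frequency of arm $i$ is uniformly close to $\sigma_i$, so by (c) the long run payoff is at least $W^*-\varepsilon$. *Q.E.D.*

## References

Aumann, R.J., Y. Katznelson, R. Radner, R.W. Rosenthal and B. Weiss, 1983, "Approximate purification of mixed strategies," *Mathematics of Operations Research* 8, pp 327–341.

Brezzi, M. and T.L. Lai, 2000, "Incomplete learning from endogenous data in dynamic allocation," *Econometrica* 68, pp 1511–1516.

Che, Y.-K. and J. Hörner, 2018, "Recommender systems as mechanisms for social learning," *Quarterly Journal of Economics* 133, pp 871–925.

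Cover, T.M. and M.E. Hellman, 1970, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Transactions on Information Theory* 16, pp 185–195.

Hellman, M.E. and T.M. Cover, 1970, "Learning with finite memory," *Annals of Mathematical Statistics* 41, pp 765–782.

Immorlica, N., J. Mao, A. Slivkins and Z.S. Wu, 2020, "Incentivizing exploration with selective data disclosure," arXiv:1811.06026.

Kremer, I., Y. Mansour and M. Perry, 2014, "Implementing the 'wisdom of the crowd'," *Journal of Political Economy* 122, pp 988–1012.

Li, H. and S. Majumdar, 2005, "Dynamic decisions with short-term memories," working paper, University of Toronto and Queen's University.

Lorecchio, C. and D. Monte, 2023, "Dynamic information design under constrained communication rules," *American Economic Journal: Microeconomics* 15, pp 359–398.

Mansour, Y., A. Slivkins and V. Syrgkanis, 2020, "Bayesian incentive-compatible bandit exploration," *Operations Research* 68, pp 1132–1161.

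Mansour, Y., A. Slivkins, V. Syrgkanis and Z.S. Wu, 2022, "Bayesian exploration: incentivizing exploration in Bayesian games," *Operations Research* 70, pp 1105–1127.

Piccione, M. and A. Rubinstein, 1997, "On the interpretation of decision problems with imperfect recall," *Games and Economic Behavior* 20, pp 3–24.

Rothschild, M., 1974, "A two-armed bandit theory of market pricing," *Journal of Economic Theory* 9, pp 185–202.

Sellke, M. and A. Slivkins, 2021, "The price of incentivizing exploration: a characterization via Thompson sampling and sample complexity," arXiv:2002.00558.

Wilson, A., 2014, "Bounded memory and biases in information processing," *Econometrica* 82, pp 2257–2294.
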